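\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LSS}{\mathrm{LSS}}
\newcommand{\St}{\mathrm{St}}

\title{Deriving egalitarianism from consistency \\ in convex games with discrete side payment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex games with divisible money, the egalitarian solution of Dutta and Ray
and the nucleolus are both symmetric core selections
with the Davis and Maschler reduced game property.
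We show that only the first has a single-valued counterpart
when worths and payoffs are integers.
Suppose that there are at least five potential players,
and that a single-valued integer core selection has the reduced game property
and splits symmetric two-person games as evenly as possible.
Then, in every convex game,
each payoff is less than two units from the egalitarian one.
For set-valued core selections that also have the reconfirmation property,
we characterize the Lorenz stable set by anonymity and the same two-person condition,
and we determine all anonymous solutions with the converse reduced game property.
Three potential players suffice for these two results.
Finally, with infinitely many potential players,
the egalitarian solution is the only anonymous and homogeneous rule
that can be rounded into the integer core, with uniformly bounded error,
so that the reduced game property holds.
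\end{abstract}

\section{Introduction}
The reduced game property of Davis--Maschler (1965) \cite{DM}
asks that a solution confirm its own recommendation
when some players leave with their payoffs.
On convex games with real payoffs,
this consistency principle is compatible with very different ideas of fairness.
It is satisfied by the egalitarian solution of Dutta--Ray (1989) \cite{DR},
which equalizes payoffs as far as the core permits.
It is also satisfied by the nucleolus,
which in a two-person game equalizes the gains over the individual worths.

Accordingly, the axiomatizations of the egalitarian solution that we know
assume more than consistency and symmetry.
Dutta \cite{Dutta} assumes that the solution is already egalitarian
on all two-person games.
Klijn et al.\ \cite{Klijn}, Arin et al.\ \cite{AKV},
and Calleja et al.\ \cite{CLS}
use other egalitarian requirements,
or axioms of monotonicity or independence.
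Hokari \cite{Hokari} studies asymmetric versions of the solution.

Otsuka (2020) \cite{Otsuka} considered convex games with discrete side payment,
in which worths and payoffs are integers.
With the help of the theory of Frank--Murota \cite{FM},
he proved that the Lorenz stable set \cite{AI,HPT}
has the reduced game property and its converse on this class.
Integer versions of other solutions are also of interest;
see Czarnecki et al.\ \cite{CKSS} for the Shapley value.

In this paper we ask the opposite question:
which solutions on discrete convex games are consistent?
It turns out that indivisibility makes the egalitarian assumption unnecessary.
All our solutions select a nonempty subset of the integer core.
We say that a solution has \emph{near-equal treatment}
if the two payoffs in a symmetric two-person game differ by at most one unit.
This condition says nothing about players who are not identical.
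We obtain the following results.

\begin{enumerate}
\item
Let there be at least five potential players.
If a single-valued solution has the reduced game property and near-equal treatment,
then in every game each payoff is less than two units
from the real-valued egalitarian solution (Theorem \ref{Th:single}).

\item
Let there be at least three potential players.
The Lorenz stable set is the only anonymous solution with
the reduced game property, the reconfirmation property, and near-equal treatment
(Theorem \ref{Th:LSS}).
Reconfirmation is a consistency requirement for ties,
and it is automatic for a single-valued solution with the reduced game property.

\item
Suppose that each potential player is interchangeable with at least two others.
Then a solution has the reduced game property, its converse,
and the reconfirmation property
if and only if it minimizes a fixed separable convex function over the core
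(Theorem \ref{Th:class}).

\item
Let there be infinitely many potential players.
Suppose that a solution has the reduced game property,
and that in every game each payoff is determined up to $d\ge1$ units,
whatever the names of the players.
Then each payoff in an $n$-person game is within $O(d^3n)$ units
of the egalitarian solution (Theorem \ref{Th:robust}).
Hence no other anonymous and homogeneous rule
has a consistent rounding with uniformly bounded error
(Corollary \ref{Cor:round}).
\end{enumerate}

The nucleolus shows that the real-valued analogues of all four theorems are false
(Remark \ref{Rem:nucleolus}).
The reason for the difference is that a discrete solution
must decide who obtains a single contested unit.
Consistency arranges these decisions into a priority order,
and a third player with only one unit at stake
transmits that order to all other games.

Several of our ideas have precedents in other models.
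Priority orders are derived from consistency in apportionment
by Balinski--Young \cite{BY},
who use analogues of reconfirmation and near-equal treatment,
and in the rationing of indivisible units
by Moulin--Stong \cite{MS} and Chen \cite{Chen}.
There a priority may depend on a population or a claim,
and large families of rules result.
Young \cite{Young} and Lensberg \cite{Lensberg}
derive separable objective functions from consistency and continuity,
for claims problems and for bargaining problems.
The replication argument in Lemma \ref{Lem:mono}
is an approximate version of one in \cite{Young}.

Sections \ref{Sec:games} and \ref{Sec:poly} collect what we need
on reduced games and on M-convex sets.
Section \ref{Sec:priority} introduces the priority order.
The first three results are proved in Section \ref{Sec:char}.
The fourth is proved in Section \ref{Sec:robust} by a different method.

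\section{Games with discrete side payment}\label{Sec:games}

\subsection{Definition and Notation}
Let $U$ be a finite or countable set of potential players.
A \emph{discrete convex game} consists of a finite nonempty set $N\subseteq U$
and a supermodular function $v\colon 2^N\to\Z$ with $v(\emptyset)=0$.
From now on ``game'' means discrete convex game.
We write $n=|N|$ and $x(S)=\sum_{i\in S}x_i$.
The vector $\chi_i$ is the $i$-th unit vector,
$\|\cdot\|$ is the maximum norm,
and $[a,b]$ is an interval of integers.
The (integer) \emph{core} is
\[
C(v)=\{x\in\Z^N \mid x(N)=v(N),\ x(S)\ge v(S)\ (S\subseteq N)\}.
\]
A \emph{solution} $\sigma$ assigns to each game a nonempty set
$\sigma(v)\subseteq C(v)$, whose elements we call \emph{outcomes}.
The \emph{Lorenz stable set} $\LSS(v)$ consists of
the Lorenz-undominated elements of $C(v)$.

We denote by $e(v)\in\R^N$ the egalitarian solution of Dutta--Ray
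for the same function $v$ with real payoffs.
We use only the following consequences of their algorithm.

\begin{theorem}[Dutta--Ray \cite{DR}]\label{Th:DR}
The vector $e=e(v)$ satisfies $e(S)\ge v(S)$ for all $S\subseteq N$,
with equality for every set of the form $\{i\mid e_i\ge\lambda\}$.
Moreover, $e(mv)=m\,e(v)$ for every positive integer $m$.
\end{theorem}

\subsection{Reduced games and consistency}
For $x\in C(v)$ and $\emptyset\ne S\subseteq N$,
the \emph{reduced game} \cite{DM} on $S$ is given by
$v^x_S(\emptyset)=0$, $v^x_S(S)=x(S)$, and otherwise by
\begin{equation}\label{eq:reduced}
v^x_S(T)=\max\{v(T\cup Q)-x(Q)\mid Q\subseteq N\setminus S\}.
\end{equation}
Since $x\in C(v)$, formula (\ref{eq:reduced}) also holds for $T=\emptyset$ and $T=S$.
Partial maximization preserves supermodularity,
so $v^x_S$ is again a discrete convex game.
A comparison of the defining inequalities gives
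\begin{equation}\label{eq:section}
C(v^x_S)=\{y\in\Z^S\mid (y,x_{N\setminus S})\in C(v)\}.
\end{equation}

\begin{definition}
We consider the following properties of a solution $\sigma$.
\begin{itemize}
\item \emph{Reduced game property} (RGP):
if $x\in\sigma(v)$, then $x_S\in\sigma(v^x_S)$ for all nonempty $S\subseteq N$.
\item \emph{Converse reduced game property} (CRGP) \cite{Peleg}:
if $n\ge2$, $x\in C(v)$, and $x_S\in\sigma(v^x_S)$ whenever $|S|=2$,
then $x\in\sigma(v)$.
\item \emph{Reconfirmation property} (RCP) \cite{BY,HS}:
if $x\in\sigma(v)$ and $y\in\sigma(v^x_S)$,
then $(y,x_{N\setminus S})\in\sigma(v)$.
\item \emph{Anonymity}:
$\sigma(\pi v)=\pi\sigma(v)$ for every renaming of the players,
that is, for every injection $\pi\colon N\to U$.
\item \emph{Near-equal treatment}:
if $N=\{i,j\}$ and $v(\{i\})=v(\{j\})$,
then $|x_i-x_j|\le1$ for all $x\in\sigma(v)$.
\end{itemize}
\end{definition}

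A single-valued solution with RGP has RCP,
because $\sigma(v^x_S)=\{x_S\}$.

\begin{remark}\label{Rem:nucleolus}
On convex games with real payoffs,
the nucleolus is a single-valued anonymous core selection.
It coincides there with the prekernel \cite{MPS},
and so has RGP, CRGP, and RCP \cite{Peleg}.
In the game
\begin{equation}\label{eq:example}
v(\{1\})=0,\qquad v(\{2\})=2m,\qquad v(\{1,2\})=4m
\end{equation}
it selects $(m,3m)$, whereas $e(v)=(2m,2m)$.
It selects the midpoint of every two-person core,
so it is not the minimizer of any function that is independent of the game.
\end{remark}

\section{M-convex sets and separable convex minimization}\label{Sec:poly}

\subsection{Cores as M-convex sets}
A nonempty set $B\subseteq\Z^N$ is \emph{M-convex} if,
whenever $x,y\in B$ and $x_j>y_j$,
there is an $i$ with $x_i<y_i$ such that
$x+\chi_i-\chi_j$ and $y-\chi_i+\chi_j$ lie in $B$.
The map $v\mapsto C(v)$ is a bijection
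from games onto finite M-convex sets \cite[Chapter 4]{Murota}.
We therefore identify a game with its core $B$ and write $\sigma(B)$.
By (\ref{eq:section}), a reduced game is then the \emph{section} of $B$ on $S$,
obtained by fixing the payoffs outside $S$.

The integer vectors of a box with a prescribed sum form an M-convex set
if there are any.
Products and Minkowski sums of M-convex sets are M-convex \cite[Chapter 4]{Murota}.
All games constructed below arise by these operations.
For nonempty $S\subseteq N$ we put $\Delta_S=\{\chi_i\mid i\in S\}$,
and $m\Delta_S$ denotes its $m$-fold Minkowski sum.
Thus $B+m\Delta_S$ is the game $B$ with $m$ additional units,
each of which may go to any member of $S$.

Let $\varphi=(\varphi_i)_{i\in U}$ be a family of \emph{convex} functions $\Z\to\R$,
which means that $\varphi_i(a+1)-\varphi_i(a)$ is nondecreasing in $a$.
Define $\sigma_\varphi(B)$ to be the set of minimizers
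of $\sum_{i\in N}\varphi_i(x_i)$ over $B$.

\begin{theorem}[Groenevelt \cite{Groenevelt}, Murota {\cite[Chapter 6]{Murota}}]
\label{Th:local}
The set $\sigma_\varphi(B)$ is M-convex.
An element $x\in B$ belongs to it if and only if
\[
\varphi_i(x_i+1)-\varphi_i(x_i)\ \ge\ \varphi_j(x_j)-\varphi_j(x_j-1)
\]
for all distinct $i,j$ with $x+\chi_i-\chi_j\in B$.
\end{theorem}

The solution $\sigma_\varphi$ has RGP and RCP because the objective is separable,
and it has CRGP by Theorem \ref{Th:local}.

\begin{theorem}[Frank--Murota {\cite[Theorem 3.2]{FM}}, Otsuka {\cite[Proposition 5.3]{Otsuka}}]
\label{Th:strict}
If all $\varphi_i$ are the same strictly convex function,
then $\sigma_\varphi=\LSS$.
\end{theorem}

\subsection{Distance from the egalitarian solution}
The next lemma turns a condition on pairs of players
into a bound on the distance from $e(v)$.
The case $g=1$, $s=0$ corresponds to the proximity theorem of \cite{FM}.

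\begin{lemma}\label{Lem:prox}
Let $g,s\ge0$ be integers and $x\in C(v)$.
Suppose that $x+(s+1)(\chi_i-\chi_j)\notin C(v)$ whenever $x_j>x_i+g$.
Then
\[
\|x-e(v)\|\le (1-1/n)\,g+(n-1)s .
\]
\end{lemma}
\begin{proof}
Put $e=e(v)$ and $h(S)=x(S)-v(S)$.
The function $h$ is nonnegative and submodular,
so $h(S\cap S')$ and $h(S\cup S')$ are at most $h(S)+h(S')$.
If $x_j>x_i+g$, the hypothesis gives a set $S_{ji}$
with $j\in S_{ji}$, $i\notin S_{ji}$, and $h(S_{ji})\le s$.

Fix $j$, and let $D$ be the intersection of the sets $S_{ji}$
over all $i$ with $x_i<x_j-g$ ($D=N$ if there is none).
Then $h(D)\le(n-1)s$.
For $T=\{l\mid e_l>e_j\}$, Theorem \ref{Th:DR} and supermodularity yield
\[
x(D)-h(D)+e(T)=v(D)+v(T)\le e(D\cup T)+x(D\cap T).
\]
Hence $x(D\setminus T)\le e(D\setminus T)+h(D)$.
The set $D\setminus T$ contains $j$,
and its members satisfy $x_l\ge x_j-g$ and $e_l\le e_j$.
With $m=|D\setminus T|$ we obtain $mx_j-(m-1)g\le me_j+(n-1)s$,
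which gives the required bound on $x_j-e_j$.

Next fix $i$, let $D$ be the union of the sets $S_{ji}$
over all $j$ with $x_j>x_i+g$, and let $T=\{l\mid e_l\ge e_i\}$.
Now $v(D)+v(T)\le x(D\cup T)+e(D\cap T)$ gives
$e(T\setminus D)\le x(T\setminus D)+(n-1)s$.
The set $T\setminus D$ contains $i$,
and its members satisfy $x_l\le x_i+g$ and $e_l\ge e_i$.
The bound on $e_i-x_i$ follows in the same way.
\end{proof}

\section{Priority between units of money}\label{Sec:priority}
Throughout this section $\sigma$ is a solution with RGP and RCP.

\subsection{The priority relation}
A \emph{unit} of player $i$ is a pair $(i,a)$ with $a\in\Z$.
It stands for the unit of money that raises the payoff of $i$ from $a$ to $a+1$.

\begin{definition}
For distinct players $i,j$, the \emph{contest} between $(i,a)$ and $(j,b)$
is the game $\{(a+1,b),(a,b+1)\}$ on $\{i,j\}$.
We write $(i,a)\succeq(j,b)$ if $(a+1,b)$ is an outcome of this game,
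and $(i,a)\succ(j,b)$ if it is the only outcome.
\end{definition}

For units $p,q$ of distinct players,
exactly one of $p\succeq q$ and $q\succ p$ holds.
We shall use the axioms repeatedly in the following form.
Suppose that a two-person section at an outcome is the contest between $p$ and $q$,
and that the outcome awards $p$.
Then $p\succeq q$ by RGP.
If also $q\succeq p$, then awarding $q$ instead of $p$
gives another outcome by RCP.

\begin{lemma}\label{Lem:trans}
Let $i,j,k$ be distinct.
If $(i,a)\succeq(j,b)\succeq(k,c)$, then $(i,a)\succeq(k,c)$.
\end{lemma}
\begin{proof}
In the game $\{(a,b,c)\}+\Delta_{\{i,j,k\}}$,
say that a player wins if some outcome gives the additional unit to that player.
Someone wins.
By RCP, if $k$ wins then $j$ wins, and if $j$ wins then $i$ wins.
Thus $i$ wins, and RGP on $\{i,k\}$ gives the assertion.
\end{proof}

\subsection{Transfers through a third player}
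Call a unit $p$ \emph{regular} for a player $l$, other than its owner,
if there are no integers $a<b$ with $(l,b)\succ p\succ(l,a)$.
The next lemma shows that contests govern transfers in arbitrary games.

\begin{lemma}\label{Lem:third}
Let $x\in\sigma(B)$ and $x'=x+\chi_i-\chi_j\in B$, where $i\ne j$.
Let $p=(k,c)$, with $k\in U\setminus\{i,j\}$, be regular for $i$ and for $j$.
If $(i,x_i)\succeq p\succeq(j,x_j-1)$, then
\[
x'\in\sigma(B)\qquad\text{and}\qquad (j,x_j-1)\succeq p\succeq(i,x_i).
\]
\end{lemma}
\begin{proof}
By RGP and RCP we may pass to the section on $\{i,j\}$.
So let $B=\{y\in I\times J\mid y_i+y_j=t\}$ for finite intervals $I,J$.
For $\delta=0,1$ define a game on $\{i,j,k\}$ by
\[
A_\delta=\{y\in I\times J\times\{c,c+1\}\mid y_i+y_j+y_k=t+c+\delta\}.
\]
Its sections on $\{i,k\}$ and on $\{j,k\}$
are single points or contests involving $p$.

We claim that $(x,c+1)\in\sigma(A_1)$ or $(x,c)\in\sigma(A_0)$.
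Suppose not.
The section of $A_\delta$ at $y_k=c+\delta$ is $B$.
By RCP, therefore, every outcome of $A_1$ pays $c$ to $k$,
and every outcome of $A_0$ pays $c+1$ to $k$.
Take $(y,c)\in\sigma(A_1)$ and $(z,c+1)\in\sigma(A_0)$.
The sums of $y$ and $z$ are $t+1$ and $t-1$,
so $y_l>z_l$ for some $l\in\{i,j\}$.
The vectors $(y-\chi_l,c+1)\in A_1$ and $(z+\chi_l,c)\in A_0$ are not outcomes.
Hence RCP implies
\[
(l,y_l-1)\succ p\succ(l,z_l).
\]
This is absurd if $z_l=y_l-1$, and it contradicts regularity if $z_l<y_l-1$.
The claim follows.

By the assumed priorities and RCP,
all vectors in at least one of the sequences
\[
(x,c+1),\ (x+\chi_i,c),\ (x',c+1)
\qquad\text{and}\qquad
(x,c),\ (x-\chi_j,c+1),\ (x',c)
\]
are outcomes.
In either case, RGP at the first two vectors gives
$p\succeq(i,x_i)$ and $(j,x_j-1)\succeq p$,
and RGP at the last gives $x'\in\sigma(B)$.
\end{proof}

\subsection{Priority to the poorer player}
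Near-equal treatment concerns only identical players.
Together with consistency, however,
it gives priority to the poorer of two players.

\begin{lemma}\label{Lem:poor}
Suppose that $\sigma$ also has near-equal treatment.
Let $i,j,k$ be distinct and let $p$ be a unit of $k$.
If $p\succeq(i,a)$, then $p\succ(j,a+1)$.
\end{lemma}
\begin{proof}
Let $p=(k,c)$ and suppose that $(j,a+1)\succeq p\succeq(i,a)$.
Consider the games on $\{i,j,k\}$ given by the box
$[a,a+2]\times[a,a+2]\times\{c,c+1\}$ and a prescribed sum.
We record payoffs after subtracting $(a,a,c)$.
Every section on $\{i,j\}$ is symmetric,
so the first two components of an outcome differ by at most one.
Below, an arrow means that if the left vector is an outcome,
then so is the right one, by RCP.

For the sum $3$, the possible outcomes are $(1,1,1)$, $(1,2,0)$, and $(2,1,0)$.
The first two are excluded by
\[
(1,1,1)\to(1,2,0)\to(0,2,1).
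\]
Thus $(2,1,0)$ is an outcome and $(1,1,1)$ is not,
which implies $(i,a+1)\succ p$.

For the sum $2$, the possible outcomes are $(1,1,0)$, $(0,1,1)$, and $(1,0,1)$.
The first two are excluded by
\[
(1,1,0)\to(0,1,1)\to(0,2,0).
\]
Thus $(1,0,1)$ is an outcome,
and RGP on $\{i,k\}$ gives $p\succeq(i,a+1)$, a contradiction.
\end{proof}

\section{Characterization of consistent solutions}\label{Sec:char}

\subsection{Single-valued solutions}
Our first theorem does not assume anonymity,
which no single-valued integer solution can satisfy.

\begin{theorem}\label{Th:single}
Let $|U|\ge5$, and let $\sigma$ have RGP and near-equal treatment.
If $\sigma$ is single-valued, or more generally has RCP, then
\[
\|x-e(v)\|<2
\]
for every discrete convex game $v$ and every $x\in\sigma(v)$.
\end{theorem}
\begin{proof}
By Lemma \ref{Lem:prox} with $g=2$ and $s=0$,
it suffices to exclude the situation in which
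$x+\chi_i-\chi_j\in C(v)$ and $x_j\ge x_i+3$.
Suppose that it occurs, and put $c=x_i+1$.
Take three players of $U\setminus\{i,j\}$ and number them so that
$(k_1,c)\succeq(k_2,c)\succeq(k_3,c)$.
Let $p=(k_2,c)$.

Since $p\succeq(k_3,c)$, Lemma \ref{Lem:poor} gives
$p\succ(i,c+1)$ and $p\succ(j,c+1)$.
Since $(k_1,c)\succeq p$, its contrapositive gives
$(i,c-1)\succ p$ and $(j,c-1)\succ p$.
Applying the lemma repeatedly to $i$ and $j$, in both orders, we obtain
\[
(l,a)\succ p\quad(a<c),\qquad p\succ(l,a)\quad(a>c)
\]
for $l=i,j$.
Hence $p$ is regular for $i$ and $j$,
and $(i,x_i)\succ p\succ(j,x_j-1)$.
Lemma \ref{Lem:third} now yields $p\succeq(i,x_i)$, a contradiction.
\end{proof}

In particular, if the unit of money is refined,
these solutions all converge to the egalitarian solution:
for $x\in\sigma(mv)$ we have $\|x/m-e(v)\|<2/m$.
The following example shows that such solutions exist,
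and that they need not select from the Lorenz stable set.

\begin{example}\label{Ex:tie}
Take distinct real numbers $\varepsilon_i$ $(i\in U)$ with $0<\varepsilon_i<1$,
and let $\varphi_i(a+1)-\varphi_i(a)=a+\varepsilon_i$.
No unit transfer leaves the objective unchanged.
By Theorems \ref{Th:local} and \ref{Th:strict},
$\sigma_\varphi$ is a single-valued selection from $\LSS$.
It satisfies the hypotheses of Theorem \ref{Th:single}.

Now change $\varepsilon_1$ to $1$ and $\varepsilon_2$ to $0$.
The only unit transfers that leave the objective unchanged
switch $(x_1,x_2)$ between $(a,a)$ and $(a-1,a+1)$ for some $a$.
So there is either one minimizer, or there are two related in this way.
In the latter case, select the one with $(a-1,a+1)$
if their common section on $\{1,2\}$ has exactly two points,
and select the other one otherwise.
This solution has RGP, since a reduction that keeps both players
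does not alter that section.
It has near-equal treatment,
since the game $\{(a,a),(a-1,a+1)\}$ is not symmetric.
In that game it selects $(a-1,a+1)$,
although the egalitarian solution is $(a,a)$.
\end{example}

\subsection{Solutions with all three consistency properties}
Call two players \emph{twins} for $\sigma$
if $\sigma$ commutes with the exchange of their names.
This is an equivalence relation on $U$, and we call its classes \emph{types}.
An anonymous solution has only one type.

\begin{lemma}\label{Lem:rep}
Let $\sigma$ have RGP and RCP, and let every type contain at least three players.
\begin{enumerate}[{\rm (1)}]
\item There are functions $r_i\colon\Z\to\R$, equal for twins,
such that for $i\ne j$ we have
$(i,a)\succeq(j,b)$ if and only if $r_i(a)\le r_j(b)$.
\item If every $r_i$ is nondecreasing, then $\sigma=\sigma_\varphi$,
where $\varphi_i(a+1)-\varphi_i(a)=r_i(a)$.
\end{enumerate}
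\end{lemma}
\begin{proof}
(1) Whether $(i,a)\succeq(j,b)$ holds depends only on $a$, $b$,
and the types of the distinct players $i$ and $j$.
We thus obtain a complete relation on pairs consisting of a type and an integer.
Any three such pairs can be represented by units of three distinct players,
so the relation is transitive by Lemma \ref{Lem:trans}.
A complete and transitive relation on a countable set
has a real-valued representation.

(2) Let $x\in\sigma(B)$ and $x'=x+\chi_i-\chi_j\in B$,
where $i\ne j$ and $r_i(x_i)\le r_j(x_j-1)$.
Choose a twin $k\notin\{i,j\}$ of $i$ and put $p=(k,x_i)$.
This unit is regular for $i$ and $j$, because $r_i$ and $r_j$ are nondecreasing.
Lemma \ref{Lem:third} gives
\begin{equation}\label{eq:tie}
r_i(x_i)=r_j(x_j-1)\qquad\text{and}\qquad x'\in\sigma(B).
\end{equation}
The equality and Theorem \ref{Th:local} show that
$\sigma(B)\subseteq\sigma_\varphi(B)$.
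Since $\sigma_\varphi(B)$ is M-convex,
each of its elements can be reached from an outcome
by unit transfers within $\sigma_\varphi(B)$.
These transfers leave the objective unchanged,
so by (\ref{eq:tie}) each of them leads to an outcome.
\end{proof}

\begin{theorem}\label{Th:class}
Let $\sigma$ be a solution for which every type contains at least three players.
Then $\sigma$ has RGP, CRGP, and RCP if and only if
$\sigma=\sigma_\varphi$ for a family $\varphi$ of convex functions.
The functions can be chosen equal for twins.
\end{theorem}
\begin{proof}
The ``if'' part was noted after Theorem \ref{Th:local}.
For the converse, by Lemma \ref{Lem:rep}
we only have to show that $r_i(a)\le r_i(a+1)$.
Let $i,j,k$ be distinct twins, and consider the game
\[
\{x\in\Z^{\{i,j,k\}}\mid x_j,x_k\in\{a,a+1\},\ x_i+x_j+x_k=3a+2\}.
\]
At $(a,a+1,a+1)$, the section on $\{j,k\}$ is a single point.
The other two-person sections are contests between units of twins at the level $a$,
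in which both points are outcomes.
By CRGP this vector is an outcome, and by RCP so is $(a+1,a,a+1)$.
Now RGP on $\{i,k\}$ gives $(k,a)\succeq(i,a+1)$, as required.
\end{proof}

\begin{corollary}\label{Cor:theta}
Let $|U|\ge3$.
The anonymous solutions with RGP, CRGP, and RCP are exactly the following,
one for each $\Theta\subseteq\Z$:
a vector $x\in B$ is an outcome if and only if
there are no $i,j\in N$ and $\theta\in\Theta$ with
\[
x_i<\theta<x_j\qquad\text{and}\qquad x+\chi_i-\chi_j\in B .
\]
\end{corollary}
\begin{proof}
By Theorem \ref{Th:class}, these solutions are the $\sigma_\varphi$
whose functions have a common nondecreasing increment $r$.
Put $\Theta=\{\theta\mid r(\theta-1)<r(\theta)\}$;
every subset of $\Z$ arises in this way.
We have $r(x_i)<r(x_j-1)$ if and only if
$x_i<\theta<x_j$ for some $\theta\in\Theta$.
Now apply Theorem \ref{Th:local}.
\end{proof}

The largest of these solutions is the core ($\Theta=\emptyset$),
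and the smallest is the Lorenz stable set ($\Theta=\Z$).

\subsection{Axiomatization of the Lorenz stable set}
With near-equal treatment, the converse reduced game property is not needed.

\begin{theorem}\label{Th:LSS}
Let $|U|\ge3$.
The Lorenz stable set is the only solution on discrete convex games
with anonymity, near-equal treatment, RGP, and RCP.
\end{theorem}
\begin{proof}
By Theorem \ref{Th:strict}, $\LSS$ minimizes the sum of squares over the core,
and so it has the four properties.
Conversely, let $\sigma$ have them.
Lemma \ref{Lem:rep}(1) gives a function $r$ common to all players.
For distinct $i,j,k$ we have $(k,a)\succeq(i,a)$,
and hence $(k,a)\succ(j,a+1)$ by Lemma \ref{Lem:poor}.
Thus $r$ is strictly increasing.
Lemma \ref{Lem:rep}(2) and Theorem \ref{Th:strict} show that $\sigma=\LSS$.
\end{proof}

\begin{example}\label{Ex:kernel}
None of the four properties can be omitted.
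The core lacks only near-equal treatment.
The first solution of Example \ref{Ex:tie} lacks only anonymity.
The solution equal to $\LSS$ for $n\le2$ and to the core for $n\ge3$
lacks only RGP.

For RCP, let $s_{ij}(x)$ be the minimum of $x(S)-v(S)$
over the sets $S$ containing $i$ but not $j$.
This is the number of units that $i$ can pass to $j$ within the core,
so it depends only on $x_i$, $x_j$, and the section on $\{i,j\}$.
Consider the discrete kernel
\[
K(v)=\{x\in C(v)\mid |s_{ij}(x)-s_{ji}(x)|\le1\ \ (i\ne j)\}.
\]
If $s_{ji}(x)\ge s_{ij}(x)+2$, then moving a unit from $j$ to $i$
lexicographically increases the increasingly ordered list of the numbers $x(S)-v(S)$.
Hence $K(v)$ is nonempty.
The solution $K$ has anonymity, near-equal treatment, RGP, and CRGP,
but it selects $(m,3m)$ in the game (\ref{eq:example}).
So RCP cannot even be replaced by CRGP.
\end{example}

\section{Solutions with bounded spread}\label{Sec:robust}
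In this section we drop RCP and allow an arbitrary fixed tolerance
in place of one unit.
We assume that $U$ is infinite.

\subsection{Statement of the result}
\begin{definition}
Let $d$ be a positive integer.
A solution $\sigma$ has \emph{spread at most $d$} if
$|x_i-y_{\pi(i)}|\le d$ for every game $v$, every renaming $\pi$,
all $x\in\sigma(v)$ and $y\in\sigma(\pi v)$, and all $i\in N$.
\end{definition}

For a single-valued solution this is anonymity up to $d$ units.
For an anonymous solution it says that two outcomes of a game
are at distance at most $d$.
Note that the same $d$ must serve for every number of players.
The Lorenz stable set has spread at most $1$,
by Lemma \ref{Lem:prox} with $g=1$ and $s=0$.

\begin{theorem}\label{Th:robust}
Let $U$ be infinite, and let $\sigma$ have RGP and spread at most $d$.
Then
\[
\|x-e(v)\|\le 20000\,d^3n
\]
for every $n$-person discrete convex game $v$ and every $x\in\sigma(v)$.
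\end{theorem}

The point is that the bound does not depend on the worths of the coalitions;
we have not optimized the constant.
Example \ref{Ex:kernel} shows that the assumption on the spread cannot be dropped.

\begin{corollary}\label{Cor:round}
Let $U$ be infinite.
Let $f$ assign a vector $f(v)\in\R^N$ to each discrete convex game.
Suppose that $f$ is anonymous and that $f(mv)=mf(v)$ for all positive integers $m$.
Then the following are equivalent.
\begin{enumerate}[{\rm (A)}]
\item There are a solution $\sigma$ with RGP and a constant $D$
such that $\|x-f(v)\|\le D$ for all games $v$ and all $x\in\sigma(v)$.
\item $f$ is the egalitarian solution $e$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (A), the solution $\sigma$ has spread at most $d=\lceil2D\rceil+1$.
Theorem \ref{Th:robust} applied to $mv$ gives
$m\|f(v)-e(v)\|\le D+20000\,d^3n$ for every $m$, and (B) follows.
Under (B), take $\sigma=\LSS$ and $D=1$.
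\end{proof}

We turn to the proof of Theorem \ref{Th:robust}.
Replace $\sigma(v)$ by the union of the sets $\pi^{-1}\sigma(\pi v)$
over all renamings $\pi$.
This enlarges $\sigma$ and preserves RGP.
Hence \emph{we assume from now on that $\sigma$ is anonymous, that it has RGP,
and that any two outcomes of a game are at distance at most $d$}.
In particular, if exchanging two players preserves a game,
their payoffs in an outcome differ by at most $d$.
We put
\[
F=50d^2,\qquad G=80dF=4000d^3 .
\]

The plan is as follows.
One additional unit changes each payoff only slightly,
however many players there are (Lemma \ref{Lem:lip}).
This is incompatible with splitting the surplus in half
over a wide range of two-person games (Lemma \ref{Lem:mid}).
On the other hand, a single outcome that is far from egalitarian
would force such a range to exist (Lemmas \ref{Lem:flex} and \ref{Lem:two}).

\subsection{Effect of additional units}
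\begin{lemma}\label{Lem:lip}
Let $B$ be a game on $N$, let $\emptyset\ne S\subseteq N$, and let $m\ge0$.
If $x\in\sigma(B)$ and $y\in\sigma(B+m\Delta_S)$, then $\|x-y\|\le(2m+1)d$.
\end{lemma}
\begin{proof}
Let primes denote copies on a player set $N'$ disjoint from $N$.
The game
\[
(B\times B')+\Delta_{S\cup S'}
=\bigl((B+\Delta_S)\times B'\bigr)\cup\bigl(B\times(B'+\Delta_{S'})\bigr)
\]
is invariant under the exchange of $N$ and $N'$.
So it has an outcome $(w,z')$ in the first part of the union,
and $(z,w')$ is an outcome as well.
Hence $\|w-z\|\le d$.
The two parts are distinguished by the total payoff of $N$,
so the sections at $(w,z')$ on $N$ and $N'$ are $B+\Delta_S$ and $B'$.
By RGP and anonymity, $w\in\sigma(B+\Delta_S)$ and $z\in\sigma(B)$.

Choose such a pair for each of the $m$ steps from $B$ to $B+m\Delta_S$.
We can then go from $x$ to $y$ by $m$ moves within these pairs
and $m+1$ moves between outcomes of the same game.
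Each move has length at most $d$.
\end{proof}

For a finite interval $J$, an integer $T$, and $k\ge1$, define the \emph{star}
\[
\St_k(J,T)=\{(z,y_1,\dots,y_k)\in\Z\times J^k\mid z+y_1+\dots+y_k=T\}.
\]
The first player is the \emph{center} and the others are \emph{leaves}.
The section on the center and the leaf $l$ is $\St_1(J,z+y_l)$.
Raising $T$ by one amounts to adding $\Delta_S$, where $S$ consists of the center,
so Lemma \ref{Lem:lip} applies to changes of $T$.

\begin{lemma}\label{Lem:mono}
Let $s\le t$, and let $y$ and $y'$ be the payoffs of the leaf
in outcomes of $\St_1(J,s)$ and $\St_1(J,t)$, respectively.
Then $y'\ge y-24d^2$.
\end{lemma}
\begin{proof}
Let $k=t-s+6d+1$.
For each $T$ choose an outcome $(z(T),y_1(T),\dots,y_k(T))$ of $\St_k(J,T)$,
and put $w(T)=z(T)+y_1(T)$.
The difference $w(T)-T$ is bounded,
and $|w(T+1)-w(T)|\le6d$ by Lemma \ref{Lem:lip}.
Let $T_1$ be the least $T$ with $w(T)\ge s$,
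and $T_2$ the least $T$ with $w(T)\ge t$.
Then $T_1\le T_2$, and both $w(T_1)-s$ and $w(T_2)-t$ lie in $[0,6d-1]$.
Therefore
\[
\sum_{l=2}^k\bigl(y_l(T_2)-y_l(T_1)\bigr)
=(T_2-T_1)-\bigl(w(T_2)-w(T_1)\bigr)>-(k-1).
\]
So some leaf has $y_l(T_2)\ge y_l(T_1)$.
As the leaves are interchangeable, $y_1(T_2)\ge y_1(T_1)-2d$.

By RGP, $y_1(T_1)$ is the payoff of the leaf in an outcome of $\St_1(J,w(T_1))$.
Lemma \ref{Lem:lip} gives $|y-y_1(T_1)|\le(12d-1)d$,
and likewise $|y'-y_1(T_2)|\le(12d-1)d$.
The three estimates together prove the lemma.
\end{proof}

\subsection{Two-person games}
Say that $\sigma$ \emph{halves the surplus near} an integer $c$ if,
for all $m\in[8F,14F]$ and all integers $t$ with $|t-2c|\le28dF$,
every outcome of $\St_1([c,c+m],t)$ pays the leaf an amount within $F$ of $c+m/2$.

\begin{lemma}\label{Lem:mid}
There is no $c$ near which $\sigma$ halves the surplus.
\end{lemma}
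\begin{proof}
Suppose that there is such a $c$.
Let $k=20d$ and $J=[c,c+8F]$.
When $T$ increases by one,
the payoff of the center in an outcome of $\St_k(J,T)$ changes by at most $3d$,
and it tends to $\pm\infty$ as $T\to\pm\infty$.
So some star $B=\St_k(J,T)$ has an outcome $(z,y)$ with $|z-c|\le3d$.

Let $N$ be the player set of $B$,
and let $(z',y')$ be an outcome of $B'=B+6F\Delta_N$.
By Lemma \ref{Lem:lip},
\begin{equation}\label{eq:center}
|z'-z|\le(12F+1)d\le13dF .
\end{equation}
All payoffs of leaves lie in $[c,c+14F]$.
Hence all the sums $z+y_l$ and $z'+y'_l$ are within
$3d+13dF+14F\le28dF$ of $2c$.
By RGP and the assumption with $m=8F$, we have $y_l\le c+5F$ for every $l$.

The game $B'$ consists of the integer vectors with sum $T+6F$
whose leaf payoffs $u_1,\dots,u_k$ satisfy
\[
u_l\ge c\quad(l=1,\dots,k),\qquad \sum_{l=1}^k\max\{u_l-c-8F,\,0\}\le6F .
\]
Its section at $(z',y')$ on the center and the leaf $l$
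is therefore $\St_1([c,c+m_l],z'+y'_l)$, where
\[
m_l=14F-\sum_{h\ne l}\max\{y'_h-c-8F,\,0\}\in[8F,14F].
\]
By the assumption, $y'_l\le c+m_l/2+F\le c+8F$ for every $l$.
It follows that every $m_l$ equals $14F$,
and using the assumption again we get $y'_l\ge c+6F$.
Thus each leaf gains at least $F$, and
\[
z-z'\ge kF-6F\ge14dF,
\]
contrary to (\ref{eq:center}).
\end{proof}

\begin{lemma}\label{Lem:flex}
Let $(\alpha,\beta)$ be an outcome of a game $B$ on $\{i,j\}$.
If $(\alpha+G,\beta-G)$ and $(\alpha-G,\beta+G)$ belong to $B$,
then $\beta-\alpha<2G$.
\end{lemma}
\begin{proof}
Otherwise there is an integer $c$ with $\alpha+G\le c\le\beta-G$.
We show that $\sigma$ halves the surplus near $c$,
which contradicts Lemma \ref{Lem:mid}.

Fix $m\in[8F,14F]$ and put $J=[c,c+m]$.
Add a third player $k$, and let $(\alpha',\beta',y)$ be an outcome of
\[
A=(B\times\{c\})+m\Delta_{\{i,j,k\}} .
\]
By RGP, an outcome of $B\times\{c\}$ restricts to an outcome of $B$,
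which is within $d$ of $(\alpha,\beta)$.
So Lemma \ref{Lem:lip} gives
\[
|\alpha'-\alpha|,\ |\beta'-\beta|\ \le\ (2m+2)d\ \le\ 29dF\ <\ G .
\]
In particular, $B$ contains a point that pays $\beta'$ to $j$.
Starting from this point,
the $m$ additional units can be divided between $i$ and $k$ in any way.
Hence the section of $A$ at our outcome on $\{i,k\}$
is $\St_1(J,\alpha'+y)$, with leaf $k$.
Similarly, the section on $\{j,k\}$ is $\St_1(J,\beta'+y)$.
By RGP, each of these games has an outcome that pays $y$ to the leaf.
Moreover,
\[
\alpha'+y\le2c-G+29dF+14F\le2c-28dF,
\qquad
\beta'+y\ge2c+G-29dF\ge2c+28dF .
\]
Apply Lemma \ref{Lem:mono} from both sides.
Whenever $|t-2c|\le28dF$,
every outcome of $\St_1(J,t)$ pays the leaf an amount within $24d^2$ of $y$.
One such value is $t=2c+m$.
For this value the game is symmetric,
so the payoff of the leaf is within $d/2$ of $c+m/2$.
Thus for all these $t$ it is within $48d^2+d/2\le F$ of $c+m/2$.
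\end{proof}

It remains to treat outcomes near the boundary of the core.

\begin{lemma}\label{Lem:two}
Let $(a,b)$ be an outcome of a game $B$ on $\{i,j\}$.
If $b>a+5G$, then $(a+3G,b-3G)\notin B$.
\end{lemma}
\begin{proof}
Put $t=a+b$, and let $[l,u_0]$ be the range of the payoff of $i$ in $B$.
For $u\ge l$ let $B_u=\{(\alpha,t-\alpha)\mid\alpha\in[l,u]\}$,
so that $B=B_{u_0}$.
Since
\[
B_u+\Delta_{\{i,j\}}=B_{u+1}+\Delta_{\{j\}},
\]
Lemma \ref{Lem:lip} shows that outcomes of $B_u$ and $B_{u+1}$
are at distance at most $6d$.

Suppose that $u_0\ge a+3G$.
Move $u$ by unit steps from $u_0$ to $t-l$,
and choose an outcome at each step, beginning with $(a,b)$.
Since $t-l\ge b$, we have $u\ge a+3G$ throughout.
The last game is symmetric,
so there $i$ receives at least $(t-d)/2\ge a+G$.
Let $(\alpha,\beta)$ be the first chosen outcome with $\alpha\ge a+G$.
Then $\alpha<a+G+6d$, and therefore
\[
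\alpha-l\ge G,\qquad u-\alpha\ge2G-6d\ge G,\qquad \beta-\alpha\ge3G-12d\ge2G .
\]
This contradicts Lemma \ref{Lem:flex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:robust}]
Let $x\in\sigma(v)$ and $x_j>x_i+5G$.
By RGP and Lemma \ref{Lem:two}, we have $x+3G(\chi_i-\chi_j)\notin C(v)$.
Lemma \ref{Lem:prox} with $g=5G$ and $s=3G-1$ gives
\[
\|x-e(v)\|\le5G+3G(n-1)\le5Gn=20000\,d^3n . \qedhere
\]
\end{proof}

\section{Conclusion}
With divisible money, consistency and symmetry leave open
the choice between the egalitarian solution and the nucleolus.
With indivisible money and enough potential players they decide it,
for single-valued solutions with near-equal treatment
and for solutions with bounded spread.
Together with reconfirmation, anonymity and near-equal treatment
single out the Lorenz stable set among the solutions with the reduced game property.
Two quantitative questions remain.
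We do not know whether the error in Theorem \ref{Th:single}
is always at most $1$, the value attained in Example \ref{Ex:tie},
or whether the factor $n$ can be removed from Theorem \ref{Th:robust}.

\end{document}
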